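# How many heads are too many: the polynomial minor-closed restrictions for definite Horn forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting variables from a definite Horn formula may enlarge it exponentially, but not if the formula is single-head. This article determines which other restrictions give the same guarantee, among those closed under minors. A minor results from deleting clauses, deleting variables from bodies, and replacing a variable in a body with the body of one of its clauses. A minor-closed restriction keeps forgetting polynomial if and only if, for some $p$ and $q$, it forbids both the formula of $p$ binary choices in parallel and that of $q$ binary choices in series. Forgetting from a formula of size $N$ then requires $N^{O(pq)}$ clauses, an exponent that is optimal up to a constant factor for $p,q\ge2$. All other minor-closed restrictions allow exponential growth. A second classification, for acyclic formulae, assumes instead closure under deleting clauses, setting variables to true and forgetting by resolution. It has three forbidden families. A single algorithm forgets in polynomial time under each of these polynomial restrictions. It also does so on the formulae that are only equivalent to one meeting the restriction, without converting them.

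**Keywords:** logical forgetting, Horn formulae, knowledge representation, forbidden minors, computational complexity.

## 1 Introduction

To forget some variables from a formula is to write another formula, on the remaining variables, that has the same consequences on them [Del17, EK19]. The result says less, but may be much longer. An example known from functional dependencies [FJT83] places $k$ choices in parallel:

$$P_k=\{x_1\cdots x_k\to x_0\}\cup\{a_i\to x_i,\ b_i\to x_i \mid 1\le i\le k\}.$$

Forgetting $x_1,\dots,x_k$ leaves a clause for each of the $2^k$ ways of picking between $a_i$ and $b_i$. As many combinations arise from $k$ choices in series:

$$S_k=\{x_ia_i\to x_{i-1},\ x_ib_i\to x_{i-1}\mid 1\le i\le k\}.$$

Both formulae contain clauses that share their head. Liberatore [Lib20a, Lib20b] studies the restriction that forbids this. In a *single-head* formula every variable has at most one body to be replaced with, and forgetting is polynomial. Other formulae benefit if they can be converted into this form. He gives a conversion that is polynomial but incomplete [Lib20a], and one that is complete but may take exponential time [Lib20c].

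Yet, repeated heads are often harmless. They are harmless if all bodies are single variables. They are also harmless in $\{a_i\to x_{i-1},\ x_ib_i\to x_{i-1}\mid 1\le i\le k\}$, which repeats every head and looks much like $S_k$. What does a restriction really have to forbid?

The question needs some assumption on restrictions, since every formula can be padded with irrelevant clauses until it is larger than the result of forgetting. The assumption made here is that the restriction survives deleting clauses, deleting variables from bodies, and replacing a variable in a body with the body of one of its clauses. What these operations produce is called a *minor*. Being single-head survives them, and so do acyclicity, bounded depth and bounds on the repetition of heads.

Under this assumption, the two examples above are the only obstacles. The contributions of this article are:

- **The minor-closed restrictions.** Forgetting from a formula of size $N$ that has neither $P_p$ nor $S_q$ as a minor requires at most $N^{O(pq)}$ clauses (Theorem 1). A minor-closed class is therefore polynomial unless it contains every $P_k$ or every $S_k$, in which case it is exponential.
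- **The acyclic restrictions closed under forgetting.** A class of acyclic formulae closed under deleting clauses, setting variables to true and forgetting by resolution is polynomial unless it contains every $P_k$, every $S_k$, or every member of one further family (Theorem 2). Closure under deleting clauses cannot be dropped (Theorem 3).
- **Forgetting without conversion.** One algorithm takes polynomial time on each of these polynomial classes, and on all formulae equivalent to its members (Theorem 4).

These results classify restrictions. An individual formula may have a large $P_k$ as a minor and still be easy.

Section 2 reduces the size of forgetting to a counting problem. Sections 3 and 4 prove the two classifications. Section 5 gives the algorithm.

## 2 Preliminaries

A formula is a finite set of definite Horn clauses $P\to x$. The body $P$ is a possibly empty set of variables that does not contain the head $x$. The size $N$ of a formula is its number of literal occurrences, plus two to avoid trivial cases. Classes of formulae are closed under renaming variables.

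A formula *expresses forgetting* the variables $X$ from $F$ if it is on the other variables of $F$ and its models are the restrictions of the models of $F$ to them.

**Definition 1.** A class of formulae is *polynomial* if, for some constant $c$, forgetting any variables from any member of size $N$ is expressed by a formula of at most $N^c$ clauses.

A *path* in $F$ is a sequence of variables, each in the body of a clause whose head is the previous one. A variable $w$ is *below* $x$ if a path of positive length goes from $x$ to $w$. A formula is *acyclic* if no variable is below itself. A clause of $F$ *leads to* $w$ if $w$ is in its body or is below a variable of its body in $F$.

A *derivation* of $y$ is a single-head acyclic subformula in which $y$ is a head and all other variables are below $y$. Its *leaves* are those of its variables that are not heads in it.

An *input* of $F$ is a variable that is the head of no clause of $F$. Given a set $Y$ of inputs and a variable $y\notin Y$, a *minimal body* is an inclusion-minimal set $B\subseteq Y$ such that $F\models B\to y$. By forward chaining, every minimal body is the set of leaves of a derivation of $y$.

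**Lemma 1.**

1. If every subformula of $F$ has at most $M$ minimal bodies for each $Y$ and $y$, then forgetting any variables from $F$ is expressed by at most $NM$ definite Horn clauses.
2. Every CNF that expresses forgetting all variables of $F$ except $Y\cup\{y\}$ has at least as many clauses as there are minimal bodies for $Y$ and $y$.

*Proof.* Models are identified with their sets of true variables.

(1) Let $R$ be the remaining variables. For $y\in R$, let $F_y$ comprise the clauses of $F$ whose head is either $y$ or forgotten, and whose body does not contain $y$. The variables $R\setminus\{y\}$ are inputs of $F_y$. Collect the clauses $B\to y$ for all $y\in R$ and all corresponding minimal bodies $B$. They are entailed by $F$.

Conversely, let $A\subseteq R$ satisfy them, and close $A$ under the clauses of $F$ with a forgotten head. If the result falsified a clause of $F$, its head would be some $y\in R\setminus A$ with $F_y\models A\to y$. Then $A$ would falsify a collected clause. Therefore, $A$ extends to a model of $F$.

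(2) A subset $A$ of $Y$ is a model of the CNF exactly when $F\not\models A\to y$. Each minimal body thus falsifies a clause. If two of them falsified the same clause, so would their intersection, which is a model. ∎

By the second part, both $P_k$ and $S_k$ require $2^k$ clauses when only $x_0$ and the inputs remain.

The closest earlier results are of two kinds. Gottlob [Got87] and Liberatore [Lib20a, Lib20b] give sufficient conditions for polynomial forgetting. Characterizations by forbidden substructures are known for a different problem, that of counting maximal independent sets. These are polynomially many in graphs without a large induced matching [Far89, BY89, Ale07], and in hypergraphs of bounded rank without a large matching minor [Yol16]. Lemma 8 below borrows its recursion from these articles. No bound on the length of clauses or on the depth of derivations is assumed here.

## 3 Choices in parallel and in series

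### 3.1 Minors

The replacing algorithm [Lib20b] forgets a variable by nondeterministically choosing one of its clauses and substituting the body for it. Minors combine this step with deletions.

**Definition 2.** A clause of $F$ is *rewritten* by applying a finite sequence of the following steps to its body:

- delete an occurrence of a variable;
- replace an occurrence of a variable $x$ with the body of one clause of $F$ of head $x$.

Repeated occurrences are kept apart during rewriting and merged at the end. A *minor* of $F$ is obtained, up to renaming, by deleting some clauses and substituting each of the others with one non-tautological rewriting of it.

Each clause produces at most one clause, with the same head. For every $r$, the formulae with at most $r$ clauses per head are therefore a minor-closed class, and so are those with at most $r$ variables occurring as repeated heads. Other minor-closed classes are the acyclic formulae, the formulae without paths of length $r$, and the formulae whose bodies have at most one variable.

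Single-head formulae have neither $P_1$ nor $S_1$ as a minor. The harmless formulae in the introduction have neither $P_2$ nor $S_1$.

Until the end of Section 3.4, $F$ has neither $P_p$ nor $S_q$ as a minor, and $Y$ and $y$ are fixed. The aim is to identify each minimal body $B$ by $O(pq)$ variables and clauses. Let $D$ be a derivation of $y$ with leaves $B$, and let $c(x)$ be its clause of head $x$.

### 3.2 The choices lie on a few paths

A *fork* is a triple $(x,a,b)$ of distinct variables such that $F$ contains two different clauses of head $x$, one with $a$ in its body and the other with $b$. Its *apex* is $x$.

**Lemma 2.** There are fewer than $p$ paths in $D$ starting from $y$, called *spines*, and a set $H_0$ of at most $3p$ variables such that:

- $H_0$ contains $y$ and the last variable of every spine;
- every path in $D$ from $y$ to the apex of a fork disjoint from $H_0$ is a prefix of a spine.

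*Proof.* Start with $H_0=\{y\}$ and no spine. As long as some path violates the second condition, take a longest such path as a new spine and add the three variables of its fork to $H_0$.

A spine is not a prefix of an earlier one by construction. It is not a proper prefix of a later one either, since the later one was already a candidate and is longer.

Suppose that $p$ spines are chosen, with forks $(x_i,a_i,b_i)$. Rewrite $c(y)$ along all of them, deleting every occurrence that does not continue a spine. Since no spine is a prefix of another, the result is $x_1\cdots x_p\to y$. Deletions turn the two clauses of the $i$-th fork into $a_i\to x_i$ and $b_i\to x_i$. All these variables are distinct, so that $P_p$ is a minor of $F$. The construction therefore stops earlier. ∎

### 3.3 Each path has few choices that matter

Let $v_0=y,v_1,\dots,v_l$ be a spine. The *side variables* of $v_s$, for $s<l$, are the variables in the body of $c(v_s)$ other than $v_{s+1}$.

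**Lemma 3.** There is a set $L$ of at most $4q+1$ variables such that every $v_s\notin L$ is of one of two kinds:

- *poor*: for some $i>s$, the set $L$ contains $v_i$ and all side variables of $v_s,\dots,v_{i-1}$;
- *forced*: for some $j>s$, the set $L$ contains $v_j$, and $c(v_s)$ is the only clause of $F$ of head $v_s$ that leads to $v_j$.

*Proof.* Start with $i=l$ and $L=\{v_l\}$, and repeat the following round.

1. Find the largest $j<i$ such that $v_j,\dots,v_{i-1}$ together have at least two side variables outside $L$. The variables $v_{j+1},\dots,v_{i-1}$ together have at most one. Choose two, $a$ and $b$, including that one if it exists. Add $a$, $b$ and $v_j$ to $L$. This makes $v_{j+1},\dots,v_{i-1}$ poor.

   If there is no such $j$, add to $L$ the only side variable of $v_0,\dots,v_{i-1}$ outside it, if any, and stop. These variables are all poor.

2. Find the largest $i'<j$ such that some clause of head $v_{i'}$ other than $c(v_{i'})$ leads to $v_j$. Add $v_{i'}$ to $L$. The variables $v_{i'+1},\dots,v_{j-1}$ are forced. The next round starts with $i'$ in place of $i$.

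   If there is no such $i'$, stop. The variables $v_0,\dots,v_{j-1}$ are all forced.

A complete round gives two rewritings. The clause $c(v_{i'})$ is rewritten along the spine into $v_ia\to v_{i'}$. The other clause is rewritten along a path to $v_j$, and then along the spine, into $v_ib\to v_{i'}$.

The variables $a$ and $b$ differ from $v_i$ and from those selected in earlier rounds because they were outside $L$. They differ from $v_{i'}$ and from all variables preceding it on the spine because they are below them in the acyclic formula $D$. As a result, $q$ complete rounds would give $S_q$ as a minor. At most $q$ rounds are started, and each adds at most four variables. ∎

### 3.4 A short description of a minimal body

Let $H$ comprise:

- the set $H_0$;
- the set $L$ of every spine;
- for every two spines, the last variable of their common prefix and the variable that follows it in each.

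The spines form a tree of prefixes with fewer than $p$ leaves, so the third item contributes at most $3p$ variables. Overall, $|H|\le 11pq$. The variables in $H$ are called *named*.

For each named head $h$ of $D$, fix a path in $D$ from $y$ to $h$. If some spine begins with this path and continues with an unnamed variable, let $\mathit{next}(h)$ be the first named variable after $h$ on that spine. It exists because spines end in named variables. It does not depend on the spine, because two such spines cannot part at $h$ or at an unnamed variable. Lemma 2 implies the following.

> $(*)$ Let a path in $D$ go from a named variable $h$ to the apex $w$ of a fork disjoint from $H$, without meeting other named variables. Then $w$ lies on a spine, and the first named variable after it on this spine is $\mathit{next}(h)$.

The *code* of $B$ consists of:

- the set $H$;
- a list of the named variables occurring in $D$, each after those that are below it in $D$;
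- the clause $c(h)$ and, when defined, the variable $\mathit{next}(h)$ for each named head $h$.

There are $N^{O(pq)}$ possible codes.

**Lemma 4.** Two minimal bodies with the same code are equal.

*Proof.* Let $B$ and $B'$ have the same code. Let $D$ and $D'$ be their derivations, with clauses $c(x)$ and $c'(x)$. Call a variable $w$ *entailed* if $F\models B\cap B'\to w$. The claim is that all variables in the list are entailed. Since $y$ is one of them, minimality then gives $B=B\cap B'=B'$.

The proof is by induction along the list. A listed variable in $Y$ is a leaf of both derivations, and is in $B\cap B'$. Let $h$ be a listed head. By induction, every named variable below $h$ in either derivation is entailed.

Call $w$ *shared* if it is reached from $h$ by a path of positive length that belongs to both derivations and has no named intermediate variable. Since $c(h)=c'(h)$, the variables in the body of this clause are shared. It suffices to prove that every shared variable $w$ is entailed. This is done by a second induction, from the leaves of $D$ upwards.

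A named $w$ is entailed because it is below $h$. If $w\in Y$, then $w\in B\cap B'$. Otherwise, $w$ is an unnamed head of both derivations. If the body of $c(w)$ or that of $c'(w)$ is contained in $H$, then $w$ follows from named variables below $h$. If neither is, two cases remain.

*The variable $w$ is not the apex of a fork disjoint from $H$.* The bodies of $c(w)$ and $c'(w)$ have nonempty parts outside $H$. These parts are equal, since otherwise they would provide such a fork. Every variable in the body of $c(w)$ is thus named or shared, and is entailed by induction. So is $w$.

*The variable $w$ is the apex of a fork disjoint from $H$.* By $(*)$, it lies on a spine of $D$, where it is poor or forced. If it is poor, it follows from named variables below it. Otherwise it is forced, and $c(w)$ is its only clause leading to a certain named variable $v_j$ further down the spine. The variable $\mathit{next}(h)$ is either $v_j$ or lies between $w$ and $v_j$. By $(*)$ applied to $D'$, the clause $c'(w)$ leads to $\mathit{next}(h)$, and hence to $v_j$. This implies $c'(w)=c(w)$. The variables in its body are shared, and $w$ is entailed by induction. ∎

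### 3.5 The classification

**Theorem 1.** There is a constant $c$ such that, for all $p,q\ge1$, forgetting any variables from a formula of size $N$ that has neither $P_p$ nor $S_q$ as a minor is expressed by at most $N^{cpq}$ definite Horn clauses.

*Proof.* No subformula has these minors. By Lemma 4, each has $N^{O(pq)}$ minimal bodies for every $Y$ and $y$. Lemma 1 gives the claim. ∎

**Corollary 1.** A minor-closed class is polynomial if and only if it omits some $P_p$ and some $S_q$. Otherwise, for every $k$ it contains a formula of size $O(k)$ from which forgetting requires $2^k$ clauses.

The product $pq$ is necessary in the exponent.

**Lemma 5.** For all $p,q,m\ge2$, some formula of size $O(pqm)$ has neither $P_p$ nor $S_q$ as a minor, and forgetting from it requires $m^{(p-1)(q-1)}$ clauses.

*Proof.* Take the clause $z_{1,0}\cdots z_{p-1,0}\to y$ and the clauses
$$z_{j,i}\,a_{j,i,r}\to z_{j,i-1}\qquad(1\le j<p,\ \ 1\le i<q,\ \ 1\le r\le m).$$
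Only variables $z_{j,i}$ are repeated heads. A rewritten body contains at most one of them for each $j$, which excludes $P_p$. A path contains at most $q-1$ repeated heads, which excludes $S_q$. Every choice of an index $r$ for each pair $(j,i)$ gives a different minimal body of $y$ over the inputs. Lemma 1 applies. ∎

## 4 Acyclic restrictions closed under forgetting

Deleting a variable from one body while keeping it in another is a syntactic operation. A restriction may be meaningful without surviving it. For acyclic formulae, a classification holds under three standard logical operations instead.

### 4.1 Reducts

*Setting $x$ to true* deletes the clauses of head $x$ and removes $x$ from all bodies. *Eliminating $x$* substitutes the clauses containing $x$ with all their non-tautological resolvents on $x$. This is the usual way of forgetting by resolution [Got87, Del17].

**Definition 3.** A *reduct* of a formula is obtained, up to renaming, by a sequence of clause deletions, settings to true and eliminations.

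A third family appears, where the choices are cumulative:

$$C_k=\{x_ix_{i+1}\cdots x_k\,a_i\to x_{i-1},\ \ x_ix_{i+1}\cdots x_k\,b_i\to x_{i-1}\mid 1\le i\le k\}.$$

It has the same $2^k$ minimal bodies for $x_0$ as $S_k$.

Reducts are built with the following lemma.

**Lemma 6.** Let $Q$ and $T$ be disjoint sets of variables of an acyclic formula. Set $T$ to true and eliminate all variables outside $Q\cup T$. Let $E$ be any derivation of some $x\in Q$ whose leaves are in $Q\cup T$ and whose other heads are outside $Q\cup T$. The result contains the clause of head $x$ whose body is the set of leaves of $E$ in $Q$.

*Proof.* Setting $T$ to true only removes leaves from $E$. An eliminated variable that occurs in $E$ is the head of one of its clauses. Resolving this clause with the others turns $E$ into a derivation of $x$ in the new formula, with the same leaves. ∎

### 4.2 Crosses

The difficulty with reducts is that a variable playing the role of $a_i$ cannot be removed from the other clauses where it occurs. It has to be absent from them to begin with.

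**Definition 4.** Given some families of sets, a *$k$-cross* consists of $2k$ sets, two from each of $k$ families, and $2k$ elements, such that the $i$-th set contains the $i$-th element and none of the others.

Two lemmas provide crosses. The first concerns a fixed set $\sigma$. A *guard* of a family is a set $Z\subseteq\sigma$ such that every member disjoint from $Z$ is disjoint from $\sigma$.

**Lemma 7.** If each of $K$ families has no guard of fewer than $4K^2$ elements, they have a $K$-cross whose elements are in $\sigma$.

*Proof.* Let $Z_i$ be a smallest guard of the $i$-th family. Draw two elements from each $Z_i$, uniformly and independently.

Consider one draw, from $Z_i$, and let $R$ be the set of outcomes of the others. Call $z\in Z_i$ *bad* if every member of the family that contains $z$ meets $R$. Substituting the bad elements of $Z_i$ with $R$ gives a guard. Since $Z_i$ is smallest, at most $|R|\le 2K-1$ elements are bad.

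The probability that some draw is bad is thus at most $2K(2K-1)/4K^2<1$. When none is, each drawn element belongs to a member of its family that avoids all other draws. ∎

A *cover* of some families is a set that includes a member of each. The second lemma bounds the number of minimal covers. Its Step 2, and the device of considering all selections from the pairs found so far, come from the bounds on maximal independent sets, in particular Lemma 4.2 of Yolov [Yol16]. Steps 1 and 4 take the place of a bound on the rank.

**Lemma 8.** For every $k$ there is a constant $e$ with the following property. Let some families of subsets of $Y$ have at most $n$ members in total, where $n\ge\max(|Y|,2)$. If they have no $k$-cross, they have at most $n^e$ minimal covers.

*Proof.* The proof proceeds in stages. After $j$ stages there are $j$ disjoint pairs of elements and a set $Y_j\subseteq Y$ disjoint from them. Initially, $Y_0=Y$.

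A *selection* comprises one element of each pair. A set $\tau\subseteq Y_j$ is *safe* if, for every selection $t$, every family has a member disjoint from $\tau\cup t$. Subsets of safe sets are safe. When $j=0$, the maximal safe sets are the complements of the minimal covers.

Stage $j+1$ divides the number of maximal safe sets by at most $n^{e_j}$, where $e_j$ depends only on $j$ and $k$. It can be carried out whenever this number exceeds $n^{e_j}$.

*Step 1: disposing of the wide families.* A family is *wide* if, for some set $A$ of $2k$ paired elements, every singleton of $A$ is the intersection of $A$ with a member. Fewer than $k$ families are wide because of the same $A$, as otherwise they would have a $k$-cross. At most $k4^j$ families are wide.

For each maximal safe set $\tau$, choose a member disjoint from $\tau\cup t$ for every wide family and selection $t$. There are at most $n^{k8^j}$ combined choices. Take the most frequent, and remove the elements of its members from $Y_j$, obtaining $Y'$. The sets $\tau$ that made this choice are maximal safe subsets of $Y'$. For every selection $t$, each wide family has a member disjoint from $Y'\cup t$.

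*Step 2: finding an exchange.* Let $M\ge2$ be the number of maximal safe subsets of $Y'$. Remove the elements of $Y'$ one by one. Eventually only one maximal safe subset is left. Some removal, say of $v$ from $Y''$, lowers their number by at least $(M-1)/n$.

A maximal safe subset of $Y''$ not containing $v$ stays maximal. One of the form $\tau\cup\{v\}$ with $v\notin\tau$ gives the new maximal set $\tau$, unless $\tau\cup\{u\}$ is safe for some $u\in Y''\setminus(\tau\cup\{v\})$. This exception therefore occurs for at least $(M-1)/n$ sets $\tau$.

*Step 3: making a new pair.* For each of these sets, $\tau\cup\{u,v\}$ is not safe. There are a family $\mathcal U$ and a selection $t^*$ such that

$$\text{every member of }\mathcal U\text{ meets }\tau\cup t^*\cup\{u,v\}.\tag{1}$$

For each selection $t$, choose members $\alpha(t)$ and $\beta(t)$ of $\mathcal U$, the first disjoint from $\tau\cup t\cup\{v\}$ and the second from $\tau\cup t\cup\{u\}$. Keep only the sets $\tau$ with the most frequent choice of $u$, $\mathcal U$, $t^*$ and these members. This loses a factor of at most $n^2\,2^j\,n^{2^{j+1}}$.

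The new pair is $\{u,v\}$. The set $Y_{j+1}$ is $Y''$ without $u$, $v$ and the elements of all $\alpha(t)$ and $\beta(t)$.

Each kept $\tau$ is contained in $Y_{j+1}$ and is safe for the $j+1$ pairs. It is maximal: if $\tau\cup\{w\}$ were safe for them, then $\tau\cup\{v,w\}$ would be a safe subset of $Y''$ for the first $j$.

The family $\mathcal U$ is not chosen at any later stage. Indeed, all later pairs and safe sets lie in $Y_{j+1}$, and every selection from the first $j+1$ pairs is avoided by some $\alpha(t)$ or $\beta(t)$, which also avoids $Y_{j+1}$. Condition (1) cannot hold again for $\mathcal U$.

*Step 4: choosing two members.* This step refers to the first $j$ pairs. By (1) and Step 1, $\mathcal U$ is not wide. Let $G\subseteq t^*$ be an inclusion-minimal set such that every member of $\mathcal U$ disjoint from $G$ is disjoint from $t^*$. By minimality, every singleton of $G$ is the intersection of $G$ with a member. Hence $|G|<2k$.

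Let $t$ agree with $t^*$ on the pairs that meet $G$ and differ from it on all others. The members $\alpha=\alpha(t)$ and $\beta=\beta(t)$ avoid $t\supseteq G$, so they also avoid $t^*$. By (1), $\alpha$ contains $u$ but not $v$, and $\beta$ contains $v$ but not $u$. Among the earlier pairs, they can only meet those that meet $G$. They meet no later pair.

*Conclusion.* Suppose that $2k^2$ stages are completed. Pick the last, discard the fewer than $2k$ earlier stages whose pairs meet its $\alpha$ or $\beta$, and repeat on the remaining stages. At least $k$ stages are picked. Their members $\alpha,\beta$ and their pairs form a $k$-cross. Since none exists, the number of minimal covers is at most $n^e$ with $e=\sum_{j<2k^2}e_j$. ∎

### 4.3 Towers

Crosses keep the variables $a_i$ and $b_i$ apart, but leave the variables $x_i$ entangled.

A *tower* of order $K$ is an acyclic formula on distinct variables $x_0,\dots,x_K$, $a_1,\dots,a_K$, $b_1,\dots,b_K$, comprising the clauses

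$$A_0\to x_0,\qquad A_i\,a_i\to x_i,\qquad B_i\,b_i\to x_i\qquad(1\le i\le K),$$

where all $A_i$ and $B_i$ are subsets of $\{x_1,\dots,x_K\}$. It is *flat* if $A_0=\{x_1,\dots,x_K\}$. It is *even* if $A_i=B_i$ and $x_i$ is below $x_0$ for every $i\ge1$.

**Lemma 9.** For every $k$ there is a $K$ such that every flat or even tower of order at least $K$ has $P_k$, $S_k$ or $C_k$ as a reduct.

*Proof.* First, let the tower be flat. Number its variables so that, for $j\ge1$, the bodies of $x_j$ only contain variables $x_i$ with $i<j$. Color each pair $1\le i<j$ by whether $x_i\in A_j$ and whether $x_i\in B_j$. By Ramsey's theorem, if the order is at least some $K_0$, there are $3k+3$ indices whose pairs all have the same color. Set the other variables among $x_1,x_2,\dots$ to true and renumber.

- If $x_i$ is in neither $A_j$ nor $B_j$, setting $x_{k+1},x_{k+2},\dots$ to true gives $P_k$.
- If it is in both, the clauses of heads $x_2,\dots,x_{k+1}$ form $C_k$.
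- If it is in only one, say $A_j$, set every $a_j$ to true. The clauses of $x_j$ become $x_1\cdots x_{j-1}\to x_j$ and $b_j\to x_j$. Eliminate the variables $x_i$ whose index is not a multiple of three. For $j=6,9,\dots,3k+3$, resolve the first clause of $x_j$ with the second clause of $x_{j-1}$, and with the first clause of every other eliminated variable it contains. This gives $x_3x_6\cdots x_{j-3}\,b_{j-1}\to x_j$. The same is done with $j-2$ in place of $j-1$. These $2k$ clauses form $C_k$.

Now let the tower be even. Suppose that some $A_i$ has at least $K_0$ variables. Keep only the first clause of $x_i$, set $a_i$ to true if $i\ge1$, and set to true every $x_j$ outside $A_i\cup\{x_i\}$. The result is a flat tower of order at least $K_0$.

Otherwise, the number of variables $x_i$ within distance $k$ of $x_0$ is bounded in terms of $k$ and $K_0$. If $K$ is larger, some shortest path $x_0,z_0,\dots,z_k$ runs within the variables $x_i$. Set to true all $x_i$ except $z_0,\dots,z_k$, and delete the clauses of $z_k$. The bodies of $z_{i-1}$ contain $z_i$. They contain no later variable of the path because it is shortest, and no earlier one by acyclicity. The result is $S_k$. ∎

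### 4.4 The classification

**Theorem 2.** For every $k$ there is a constant $c_k$ such that forgetting any variables from an acyclic formula of size $N$ that has none of $P_k$, $S_k$ and $C_k$ as a reduct is expressed by at most $N^{c_k}$ definite Horn clauses.

*Proof.* Let $F$ be such a formula and $K$ be as in Lemma 9. No flat or even tower of order $K$ is a reduct of $F$. Subformulae satisfy the same assumptions, so by Lemma 1 it suffices to count the minimal bodies of $F$ for given $Y$ and $y$.

Order the variables so that every head of $F$ follows the variables of its bodies. Let $B$ be a minimal body, $D$ a derivation of $y$ with leaves $B$, and $c(x)$ its clause of head $x$. Guards refer to $\sigma=Y\setminus B$.

Let $J$ be a set of variables outside $Y$. A *$J$-derivation* of $w$ is a derivation of $w$ whose leaves are in $Y\cup J$ and whose heads other than $w$ are not in $J$. Its *support* is the set of its leaves in $Y$. Its *type* is the set of its leaves in $J$.

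For a head $w$ of $D$, following $D$ from $w$ and stopping at the variables of $J$ gives a $J$-derivation $D_w$, whose support is contained in $B$. Let $\mathcal T_w$ be the family of the supports of all $J$-derivations of $w$ in $F$ that have the same type as $D_w$.

*Few variables lack a small guard.* Start with $J=\emptyset$ and scan in order the heads $w\ne y$ of $D$. Add $w$ to $J$ if $\mathcal T_w$ has no guard of fewer than $4K^2$ elements. Since $F$ is acyclic, adding $w$ or later variables to $J$ changes neither $D_w$ nor the $J$-derivations of $w$.

Suppose that $J$ reaches $K$ elements. By Lemma 7, the families $\mathcal T_w$ with $w\in J$ have a $K$-cross with elements in $\sigma$. Apply Lemma 6, where $Q$ comprises $J$, $y$ and the elements of the cross, and $T$ is the rest of $Y$.

Each $w\in J$ receives two clauses, whose bodies are the type of $D_w$ plus one element of the cross. The derivation $D_y$ gives a clause whose body is its type, since its support avoids $\sigma$. Every $w\in J$ is below $y$ in these clauses because it is below $y$ in $D$. They form an even tower of order $K$, a contradiction.

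The scan therefore ends with $|J|<K$. The set $J$ and the clauses $c(z)$ for $z\in J\cup\{y\}$ can be chosen in polynomially many ways. It remains to count the minimal bodies that lead to one such choice.

*The rest is a minimal cover.* Among the variables in the bodies of these at most $K$ clauses, let $B_0$ be those in $Y$ and $W$ those outside $Y\cup J$.

For each $w\in W$, each type, and each $Z\subseteq Y$ of fewer than $4K^2$ elements, fix a $J$-derivation of $w$ of that type whose support avoids $Z$, if one exists. Shorten it to a $(J\cup W)$-derivation by stopping at the other variables of $W$. Let $\mathcal U_w$ comprise the supports of the shortened derivations of $w$, each with $B_0$ removed. These families depend only on the fixed choice and have polynomially many members.

The set $B\setminus B_0$ is a cover of them. Indeed, each $w\in W$ is a head of $D$ outside $J$, so $\mathcal T_w$ has a guard $Z$ of fewer than $4K^2$ elements. A derivation was fixed for $Z$ and the type of $D_w$, because $D_w$ itself is a candidate. Its support avoids $Z$, and therefore $\sigma$.

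Conversely, if $B'$ is a cover, then $B'\cup B_0$ entails every variable of $W\cup J\cup\{y\}$, by induction along the order. Since $B$ is a minimal body containing $B_0$, the cover $B\setminus B_0$ is minimal.

*Minimal covers are few.* Suppose that the families $\mathcal U_w$ have a $K^2$-cross. Among the variables $w$ involved, some $K$ are in the body of the same clause $c(z)$ with $z\in J\cup\{y\}$. Apply Lemma 6, where $Q$ comprises $z$, these $K$ variables and their $2K$ elements of the cross, and $T=(Y\cup J\cup W)\setminus Q$.

The elements of the cross are outside $B_0$. Hence $c(z)$ contains none of them, and each of the $2K$ shortened derivations contains exactly its own. None of these derivations contains $z$, by acyclicity. The resulting clauses form a flat tower of order $K$, a contradiction.

By Lemma 8, the minimal covers are polynomially many, with an exponent depending only on $k$. ∎

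**Corollary 2.** A class of acyclic formulae closed under reducts is polynomial if and only if it omits some $P_p$, some $S_q$ and some $C_r$. Otherwise, for every $k$ it contains a formula of $O(k)$ variables and clauses from which forgetting requires $2^k$ clauses.

*Proof.* In each of the three families, every member is a reduct of the next. A class omitting $P_p$, $S_q$ and $C_r$ thus omits $P_k$, $S_k$ and $C_k$ for $k=\max(p,q,r)$, and Theorem 2 applies. The other direction follows from Lemma 1. ∎

### 4.5 Why delete clauses?

Forgetting does not depend on syntax, while deleting clauses does. Could closure under equivalence be assumed instead? The gap between polynomial and exponential would disappear.

**Theorem 3.** Some class closed under setting variables to true, elimination and equivalence is not polynomial, although each of its members on $n$ variables is equivalent to a formula of $n^{O(\log n)}$ clauses. Its acyclic members are not a polynomial class either.

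*Proof.* Let $s=2^{\lceil\sqrt k\rceil}$. The formula $F_k$ has $k$ blocks. Block $i$ uses two new disjoint sets $U_i$ and $V_i$ of $s$ variables each:

$$U_i\,x_i\to x_{i-1},\quad V_i\,x_i\to x_{i-1},\quad U_i\,v\to x_{i-1}\ \ (v\in V_i),\quad V_i\,u\to x_{i-1}\ \ (u\in U_i).$$

This formula is acyclic and has size $2^{O(\sqrt k)}$. Taking $x_k$ and one of $U_i$ and $V_i$ for each $i$ gives $2^k$ minimal bodies of $x_0$. By Lemma 1, no class containing every $F_k$ is polynomial.

Take the closure of these formulae under the three operations. A member on $n$ variables is equivalent to the result of setting some variables of some $F_k$ to true and eliminating others. At most $n$ variables may be assumed to remain, since forgetting one that the member does not mention has no effect.

A block is *intact* if all of $U_i\cup V_i$ remains. Perform first the settings to true and the eliminations of inputs. In a block that is not intact, one of the first two clauses is now deleted or subsumed. Up to equivalence, such a block has at most one clause with $x_i$ in the body. Each clause produced by the remaining eliminations is obtained by passing through consecutive blocks along these clauses, and ending with any clause of a last block.

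If some block is intact, then $n\ge s$ and $k\le\log_2^2n$. The number of clauses is at most $k^2\,2^k(2s+2)=n^{O(\log n)}$.

If no block is intact, fix the head of the clause. The sets of variables collected before the last block form a chain, so they take at most $n+1$ values. The body of the last clause takes $O(n)$ values. The number of clauses is $O(n^3)$. ∎

## 5 Forgetting without converting

The theorems so far bound size. A formula that is only equivalent to a member of a polynomial class has the same results of forgetting, but does not display the structure that keeps them small. For single-head formulae, the approach of [Lib20a, Lib20c] is to recover that structure first.

This can be avoided. Maier [Mai80] proved that, given a definite Horn formula, an equivalent one with the least number of distinct bodies can be computed in polynomial time. The following algorithm alternates this minimization with elimination by resolution [Got87].

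**Algorithm 1.** Given a formula $G$ and variables $X$:

1. for each $x\in X$:
   1. substitute $G$ with an equivalent formula that has the least number of distinct bodies;
   2. eliminate $x$ from $G$;
2. return $G$.

**Theorem 4.** Algorithm 1 always returns a formula that expresses forgetting $X$ from $G$. For every polynomial class closed under deleting clauses, it takes polynomial time on the formulae that are equivalent to a member. In particular, it takes time $N^{O(pq)}$ on a formula of size $N$ that is equivalent to one having neither $P_p$ nor $S_q$ as a minor.

*Proof.* Minimization preserves equivalence and elimination expresses forgetting. This proves correctness.

Let $G$ have size $N$ and be equivalent to a member $F$ of the class, possibly much larger. Derive each clause of $G$ by forward chaining in $F$ from its body. By equivalence, only variables of $G$ are produced. Each clause of $G$ thus requires at most $N$ clauses of $F$, each of at most $N$ literals. Together, these form a subformula $F'$ of size $O(N^3)$, which is equivalent to $G$ and belongs to the class.

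Forgetting any variables from $F'$ is expressed by at most $M$ clauses, with $M$ polynomial in $N$. At every iteration, the current formula is equivalent to one of these results. After minimization it has at most $M$ bodies, and therefore at most $NM$ clauses. The following elimination leaves $O(N^2M^2)$ clauses. Every step takes time polynomial in $N$ and $M$. In the particular case, $M=N^{O(pq)}$ by Theorem 1. ∎

The algorithm is not told the class. Its guarantee covers all single-head equivalent formulae, without the assumption of inequivalence made in [Lib20a], and every other polynomial class in Corollaries 1 and 2.

## 6 Conclusions

Forbidding repeated heads removes every choice from forgetting. Much less is necessary. Among minor-closed restrictions, it is necessary and sufficient to bound the choices that can be placed in parallel and those that can be placed in series. The product of the two bounds gives the degree of the polynomial in the worst case, up to a constant factor. For acyclic restrictions closed under deleting clauses, setting variables to true and elimination, the only further obstacle is the cumulative family.

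In both classifications, polynomial size implies polynomial time, and both extend to equivalent formulae. The equivalent formula that meets the restriction only has to exist.

Two questions are left open. The first is whether Theorem 2 holds for cyclic formulae. Its proof relies on a single order of the variables that suits all derivations, which cycles take away. The second is the right exponent in that theorem. The one obtained here passes through Ramsey's theorem and is far larger than that of Theorem 1.
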